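\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ia}{\mathcal{I}_a}
\newcommand{\kp}{k_{p,\beta}}
\newcommand{\kv}{k_{v,\beta}}

\title{A Short Proof of Local Stability for a Quadrotor\\
and a Ground Vehicle Manipulating an Object}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the cascade control law of Nguyen, Catoire and Garone for
the planar manipulation of an object by an Unmanned Aerial Vehicle (UAV) and an
Unmanned Ground Vehicle (UGV). We give a short proof of their stability theorem.
After linearization, an unstable eigenvalue would have to solve one scalar
equation, and two elementary estimates show that it cannot. For any set-point
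inside the attainable range and any positive outer-loop gains, the equilibrium
is therefore locally exponentially stable when the derivative attitude gain and
the ratio of the proportional to the derivative attitude gain are both large
enough. Under the ordering of the outer-loop gains assumed in the original work,
we also give closed-form thresholds that hold for all these set-points. Finally,
an example shows that a condition on the ratio cannot be avoided in general.
\end{abstract}

\section{Introduction}

Aerial robots that interact with their environment are commonly controlled in
cascade: an outer loop requests a force, and an inner loop rotates the Unmanned
Aerial Vehicle (UAV) so that its thrust delivers that force. Since each loop
disturbs the other, the stability of the interconnection needs a proof. Singular
perturbations have been used for this purpose in free flight \cite{bertrand},
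and Input-to-State Stability (ISS) and small gain arguments for tethered UAVs
\cite{nicotra14,nicotra17}.

The manipulation of an object by a UAV and an Unmanned Ground Vehicle (UGV) was
studied by Nguyen and Garone \cite{ng16} on a simplified model, and by Nguyen,
Catoire and Garone \cite{ncg} on the full planar Euler--Lagrange model. The main
result of the latter work \cite[Theorem~5]{ncg} is that each set-point inside
the attainable range is locally asymptotically stable for suitably large
attitude gains. Its proof adapts a strict Lyapunov function from
\cite{santibanez}, bounds the derivative of that function in a long appendix,
imports an ISS estimate for the inner loop from \cite{nicotra14}, and applies a
nonlinear small gain theorem. We know of no other proof.

In this paper, the theorem is obtained from two lemmas of a few lines each and
Lyapunov's indirect method. The first lemma says that the linearized outer loop
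enters the eigenvalue problem only through a bounded scalar function $w$. The
second says that no bounded $w$ can destabilize the attitude loop once its gains
are suitably large. No Lyapunov function is constructed, no characteristic
polynomial is expanded, and no lemma of \cite{ncg} is used. The conclusion is
local, as in \cite{ncg}, and asymptotic stability is improved to exponential
stability.

The tools are classical. Linearization and lower bounds on attitude gains were
used by Pereira and Dimarogonas for loads and bars suspended from UAVs
\cite{pereira17,pereira20}. The first lemma rests on the usual Rayleigh quotient
argument for damped mechanical systems (see \cite{tisseur}). The splitting into
two loops is that of \cite{nicotra14,ncg}, and the second lemma can be read as a
frequency-domain instance of the small gain idea \cite{zames}. The contribution
is the resulting short proof and the gain conditions that it yields.

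Sections~\ref{sec:problem} and~\ref{sec:control} recall the model and the
control law. Section~\ref{sec:stability} contains the whole proof.
Section~\ref{sec:gains} compares the gain conditions with those of \cite{ncg}
and adds two complements, on which the proof does not depend.

\section{Problem Statement}\label{sec:problem}

We use the planar model of \cite{ncg}. A rigid object of length $L$ is hinged at
one end to a UGV and at the other end to a UAV. The coordinates are the position
$x$ of the UGV, the inclination $\alpha$ of the object, and the attitude $\beta$
of the UAV. Let $q\triangleq[x\;\alpha]^T$ and $\theta\triangleq\beta-\alpha$,
and let $e_1,e_2$ be the standard basis of $\mathbb{R}^2$. The dynamics are
\begin{subequations}\label{model}
\begin{align}
M(\alpha)\ddot q-M_aL\dot\alpha^2\cos\alpha\,e_1+G\cos\alpha\,e_2
 &=u_{ff}\,e_1+u_n\sin\theta\,e_2,\label{model1}\\
\Ia\ddot\beta&=u_2,
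\end{align}
\end{subequations}
where
\[
M(\alpha)\triangleq
\begin{bmatrix}M_t&-M_aL\sin\alpha\\-M_aL\sin\alpha&\mathcal{I}_0L\end{bmatrix},
\qquad G\triangleq M_aLg,
\]
$M_t\triangleq m_s+m_b+m_a$, $M_aL\triangleq m_bd_G+m_aL$, and
$\mathcal{I}_0L\triangleq m_bd_G^2+\mathcal{I}_b+m_aL^2$. Here $m_s,m_b,m_a$ are
the masses of the UGV, the object and the UAV, $\mathcal{I}_b,\Ia$ are the
moments of inertia of the object and the UAV, $d_G$ is the distance from the UGV
to the center of mass of the object, and $g$ is the gravity acceleration. All
these constants are positive. The matrix $M(\alpha)$ is positive definite, since
the Cauchy--Schwarz inequality gives
\[
M_t\mathcal{I}_0L>(m_b+m_a)(m_bd_G^2+m_aL^2)\ge(M_aL)^2 .
\]

The physical inputs are the thrust $u_1\in[0,T_{max}]$, the torque
$u_2\in[-\tau_{max},\tau_{max}]$, and the UGV force $u_3\in[-F_{max},F_{max}]$,
where $F_{max}>T_{max}>0$ and $\tau_{max}>0$. They enter \eqref{model1} through
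$u_n\triangleq u_1L$ and $u_{ff}\triangleq u_3+u_1\cos\beta$.

The goal is to stabilize a set-point $x_d\in\mathbb{R}$,
$\alpha_d\in(\alpha_{min},\alpha_{max})$, where
\begin{equation}\label{range}
(\alpha_{min},\alpha_{max})\triangleq
\{\alpha\in(0,\pi):\ G|\cos\alpha|<T_{max}L\}
\end{equation}
is the interior of the range of attainable inclinations.

\section{Control Scheme}\label{sec:control}

We recall the control law of \cite{ncg}. All errors are written as actual value
minus desired value: $\tilde x\triangleq x-x_d$,
$\tilde\alpha\triangleq\alpha-\alpha_d$,
$\tilde q\triangleq[\tilde x\;\tilde\alpha]^T$, and
$\tilde\beta\triangleq\beta-\beta_d$.\footnote{The line following Eq.~(6) of
\cite{ncg} defines $\tilde\beta$ with the opposite sign. This is a misprint: the
closed-loop equations (12) analyzed there use $\tilde\beta=\beta-\beta_d$, as
does \cite{ng16}.} All gains are positive.

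\subsection{UGV Control Law}
The UGV applies the proportional-derivative law
\begin{equation}\label{ugv}
u_{ff}=-k_{p,x}\tilde x-k_{v,x}\dot x .
\end{equation}

\subsection{UAV Control Law}
The inner loop is
\begin{equation}\label{inner}
u_2=-\kp\tilde\beta-\kv\dot\beta ,
\end{equation}
and the outer loop is
\begin{equation}\label{outer}
\begin{gathered}
f_t=-k_{p,\alpha}\tilde\alpha-k_{v,\alpha}\dot\alpha+G\cos\alpha,\\
\theta_d=\sigma_{\pi/2}(\varphi(f_t)),\qquad
\beta_d=\alpha+\theta_d,\qquad
u_n=\frac{f_t}{\sin\theta_d}.
\end{gathered}
\end{equation}
Here $\sigma_{\pi/2}$ is the saturation at $\pm\pi/2$ and, for a given
$\epsilon>0$,
\[
\varphi(f)\triangleq\gamma\arctan(\epsilon f),\qquad
\gamma\triangleq\frac{\pi}{2\arctan(\epsilon T_{max}L)}>1 .
\]
At $f_t=0$, the input $u_n$ takes its limiting value $1/(\gamma\epsilon)$.

The closed loop has an equilibrium at $[x\;\alpha\;\beta]=[x_d\;\alpha_d\;\bar\beta]$
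with zero velocities, where $\bar f\triangleq G\cos\alpha_d$,
$\bar\theta\triangleq\varphi(\bar f)$, and
$\bar\beta\triangleq\alpha_d+\bar\theta$. By \eqref{range},
$|\bar f|<T_{max}L$, so $|\bar\theta|<\pi/2$ and $\sigma_{\pi/2}$ is inactive
nearby. On $(-T_{max}L,T_{max}L)$, the only zero of the analytic function
$\sin\varphi(f)$ is a simple zero at $0$, so $f/\sin\varphi(f)$ is analytic
there. Hence the closed loop is smooth near the equilibrium.

\section{Stability Properties}\label{sec:stability}

In this section, we linearize the closed loop, prove one lemma for each loop,
and combine the two. The only external result needed is Lyapunov's indirect
method \cite[Theorem~4.7 and Corollary~4.3]{khalil}: an equilibrium of a $C^1$
vector field is locally exponentially stable if all eigenvalues of the Jacobian
have negative real part, and unstable if one of them has positive real part.

Since $\theta=\theta_d+\tilde\beta$, we have
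\[
u_n\sin\theta=f_t\cos\tilde\beta+u_n\cos\theta_d\sin\tilde\beta ,
\]
which equals $f_t+c\tilde\beta$ to first order, where $c$ is the equilibrium
value of $u_n\cos\theta_d$. The term $G\cos\alpha$ in $f_t$ cancels gravity in
\eqref{model1}. With $\delta\triangleq\beta-\bar\beta$, the linearization is thus
\begin{subequations}\label{lin}
\begin{align}
M(\alpha_d)\ddot{\tilde q}+K_v\dot{\tilde q}+K_p\tilde q&=c\tilde\beta\,e_2,
 \label{lin1}\\
\delta&=\tilde\beta+h_0\tilde\alpha+h_1\dot{\tilde\alpha},\label{lin2}\\
\Ia\ddot\delta+\kv\dot\delta+\kp\tilde\beta&=0,\label{lin3}
\end{align}
\end{subequations}
where $K_p\triangleq\operatorname{diag}(k_{p,x},k_{p,\alpha})$ and
$K_v\triangleq\operatorname{diag}(k_{v,x},k_{v,\alpha})$. Equation \eqref{lin2}
is the first-order form of $\beta=\tilde\beta+\alpha+\varphi(f_t)$, so that
\begin{equation}\label{h}
h_0=1-\varphi'(\bar f)(k_{p,\alpha}+G\sin\alpha_d),\qquad
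h_1=-\varphi'(\bar f)k_{v,\alpha}.
\end{equation}
All that matters in this section is that $c,h_0,h_1$ do not depend on $\kp,\kv$.

Both lemmas use the following fact. If $m,d,k>0$ and $\re s\ge0$, then
\begin{equation}\label{basic}
ms^2+ds+k\neq0\qquad\text{and}\qquad|ms^2+ds+k|\ge d|s| .
\end{equation}
This is clear for $s=0$, and otherwise follows from $\re(ms+d+k/s)\ge d$.

The first lemma concerns the outer loop. Define
\begin{equation}\label{w}
Q(s)\triangleq M(\alpha_d)s^2+K_vs+K_p,\qquad
w(s)\triangleq c\,s\,(h_0+h_1s)\,e_2^TQ(s)^{-1}e_2 .
\end{equation}

\begin{lem}\label{lem:outer}
The matrix $Q(s)$ is invertible for $\re s\ge0$. Moreover, there is $N>0$,
independent of $\kp$ and $\kv$, such that $|w(s)|\le N$ for $\re s\ge0$.
\end{lem}

\begin{proof}
For $v\in\mathbb{C}^2\setminus\{0\}$, the scalar $v^*Q(s)v$ is a quadratic in $s$
with positive coefficients. By \eqref{basic}, it is nonzero for $\re s\ge0$, so
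$Q(s)v\ne0$. Next, $\det Q$ has degree four and the entries of the adjugate of
$Q$ have degree at most two. Hence $w$ is a proper rational function without
poles in $\re s\ge0$, and is therefore bounded there. It does not involve $\kp$
or $\kv$.
\end{proof}

The second lemma concerns the inner loop.

\begin{lem}\label{lem:inner}
Let $N>0$ and suppose that
\begin{equation}\label{gains}
\kv\ge2N\Ia,\qquad \kp>6N\kv .
\end{equation}
Then $(\Ia s+\kv)(s+z)+\kp\neq0$ for all $s,z\in\mathbb{C}$ with $\re s\ge0$ and
$|z|\le N$.
\end{lem}

\begin{proof}
Suppose that the expression vanishes. By \eqref{basic} and $N\Ia\le\kv/2$,
\[
\kv|s|\le|\Ia s^2+\kv s+\kp|=|z|\,|\Ia s+\kv|\le\tfrac12\kv|s|+N\kv ,
\]
so $|s|\le2N$. But then
\[
\kp=|\Ia s+\kv|\,|s+z|\le2\kv\cdot3N ,
\]
which contradicts \eqref{gains}.
\end{proof}

The two lemmas together give the stability theorem.

\begin{thm}\label{thm:main}
Let system \eqref{model} be controlled by \eqref{ugv}--\eqref{outer}, with
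arbitrary positive $k_{p,x}$, $k_{v,x}$, $k_{p,\alpha}$, $k_{v,\alpha}$ and
$\epsilon$. Let $x_d\in\mathbb{R}$ and $\alpha_d\in(\alpha_{min},\alpha_{max})$,
and let $N$ be as in Lemma~\ref{lem:outer}. For all attitude gains satisfying
\eqref{gains}, the equilibrium $[x_d\;\alpha_d\;\bar\beta]^T$ is locally
exponentially stable, and in particular asymptotically stable.
\end{thm}

\begin{proof}
Suppose that the linearization has an eigenvalue $s$ with $\re s\ge0$. Then
\eqref{lin} has a complex solution $\tilde q=ve^{st}$, $\delta=be^{st}$,
$\tilde\beta=\eta e^{st}$ with $(v,b)\ne0$. Since $Q(s)$ is invertible,
\eqref{lin1} and \eqref{lin2} give
\[
v=c\eta\,Q(s)^{-1}e_2,\qquad b=\eta+(h_0+h_1s)\,e_2^Tv .
\]
Hence $\eta\ne0$ and $sb=(s+w(s))\eta$. Substituting into \eqref{lin3} and
dividing by $\eta$ yields
\begin{equation}\label{char}
\Delta(s)\triangleq(\Ia s+\kv)(s+w(s))+\kp=0 .
\end{equation}
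As $|w(s)|\le N$, this contradicts Lemma~\ref{lem:inner}. All eigenvalues
therefore have negative real part, and Lyapunov's indirect method applies.
\end{proof}

As already observed for the simplified model in \cite{ng16}, the actuator limits
play no role locally. Indeed, $\sin\varphi(f)$ is strictly concave on
$[0,T_{max}L]$ and goes from $0$ to $1$. The even function $f/\sin\varphi(f)$
thus increases strictly on this interval, from $1/(\gamma\epsilon)$ to
$T_{max}L$. At the equilibrium we then have $0<u_1<T_{max}$, $u_2=0$, and
$|u_3|\le u_1<F_{max}$. By continuity, no limit is active nearby, so
Theorem~\ref{thm:main} also holds with saturated actuators.

\section{Choice of the Attitude Gains}\label{sec:gains}

We first check that Theorem~\ref{thm:main} contains \cite[Theorem~5]{ncg}. In
that work, the gains are ``suitably large'' when they make the asymptotic gain
$\gamma_{in}$ from $\dot\beta_d$ to $\tilde\beta$ sufficiently small. The inner
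loop is linear and stable, with transfer function
\[
-\frac{\Ia s+\kv}{\Ia s^2+\kv s+\kp}.
\]
A constant input and a sinusoidal input of frequency $\sqrt{\kp/\Ia}$ show that
\[
\gamma_{in}\ge\max\{\kv/\kp,\ \Ia/\kv\}.
\]
Consequently, every pair of gains with $\gamma_{in}<1/(6N)$ satisfies
\eqref{gains}. For example, the tuning $\kp=\Ia\omega^2$, $\kv=2\zeta\Ia\omega$
of \cite[Proposition~15]{nicotra17} satisfies \eqref{gains} for any fixed
$\zeta>0$ as soon as $\omega>N\max\{1/\zeta,12\zeta\}$.

The constant $N$ can be written in closed form and chosen independently of the
set-point. The ordering of gains below is the one assumed in \cite{ncg}.

\begin{prop}\label{prop:explicit}
Assume that $k_{p,x}>k_{p,\alpha}$ and $k_{v,x}>k_{v,\alpha}$, and let $\mu>0$ be
the smallest eigenvalue of $M(\pi/2)$. Then, for every $x_d\in\mathbb{R}$ and
$\alpha_d\in(\alpha_{min},\alpha_{max})$, Lemma~\ref{lem:outer} holds with
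\[
N=\frac{(\gamma\epsilon)^{-1}+k_{p,\alpha}+G}{k_{v,\alpha}}
+\frac{k_{v,\alpha}}{\mu}+\sqrt{\frac{k_{p,x}}{\mu}} .
\]
\end{prop}

\begin{proof}
One bounds $s\,Q(s)^{-1}e_2$ and $s^2Q(s)^{-1}e_2$ by Rayleigh quotients. The
computation is given in Appendix~\ref{app:explicit}.
\end{proof}

The last result shows that ``suitably large'' cannot be taken to mean that the
two gains merely exceed some threshold. A lower bound on their ratio, such as
the one in \eqref{gains}, is needed in general.

\begin{prop}\label{prop:ratio}
Let $\alpha_d=\pi/2$ and $\gamma\epsilon G>1$. There is $\rho>0$, independent of
$\kp$ and $\kv$, such that the equilibrium is unstable whenever $\kp<\rho\kv$.
\end{prop}

\begin{proof}
Here $\bar f=0$ and $c=1/(\gamma\epsilon)=1/\varphi'(0)$, so
$ch_0=c-k_{p,\alpha}-G$. Since $Q(0)=K_p$,
\[
\lim_{s\to0}\frac{s+w(s)}{s}=1+\frac{ch_0}{k_{p,\alpha}}
=\frac{c-G}{k_{p,\alpha}}<0 .
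\]
Fix $s_0>0$ such that $\rho\triangleq-(s_0+w(s_0))>0$. If $\kp<\rho\kv$, then
$\Delta(s_0)<0$. On the positive real axis, $\Delta$ is real, continuous, and
tends to $+\infty$, so it has a zero $s>s_0$. Taking $\eta=1$ in the formulas for
$v$ and $b$ preceding \eqref{char} gives a nonzero solution of \eqref{lin}
proportional to $e^{st}$. Thus $s$ is a positive eigenvalue, and the equilibrium
is unstable.
\end{proof}

The hypothesis $\gamma\epsilon G>1$ holds for the parameter values listed in
\cite[Section~7]{ncg}, where $\epsilon=2.4$ and $G\approx1.41$.

\section{Conclusions}

This paper gives a short proof that the cascade law of \cite{ncg} locally
stabilizes every set-point inside the attainable range, exponentially, under the
two inequalities \eqref{gains} on the attitude gains. The proof uses only the
boundedness of one rational function and an estimate on one quadratic equation.
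The thresholds in \eqref{gains} are sufficient and are not claimed to be sharp.
The argument does not estimate the basin of attraction, and it does not address
the modified thrust law or the reference governor that \cite{ncg} introduces
after its main theorem.

\appendix

\section{Proof of Proposition~\ref{prop:explicit}}\label{app:explicit}

We first bound the coefficients of $w$. If $\bar f=0$, then
$c=1/(\gamma\epsilon)$. Otherwise $c=\bar f/\tan\bar\theta$, and the convexity of
$\tan$ on $[0,\pi/2)$ together with $\gamma>1$ gives
$\tan|\bar\theta|\ge\gamma\epsilon|\bar f|$. In both cases
$0<c\le1/(\gamma\epsilon)$. Since $0<\varphi'\le\gamma\epsilon$, it follows from
\eqref{h} that
\begin{equation}\label{coef}
c|h_0|\le(\gamma\epsilon)^{-1}+k_{p,\alpha}+G,\qquad c|h_1|\le k_{v,\alpha}.
\end{equation}

As $w(0)=0$, we may assume $s\neq0$ and $\re s\ge0$. Let
$y\triangleq Q(s)^{-1}e_2$, and let $m,d,k$ be the Rayleigh quotients of
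$M(\alpha_d),K_v,K_p$ at $y$. The smallest eigenvalue of $M(\alpha)$ decreases as
$|\sin\alpha|$ grows, so $m\ge\mu$. The ordering of the gains gives
$d\ge k_{v,\alpha}$ and $k\le k_{p,x}$.

Let $P\triangleq ms^2+ds+k$. Then $P\|y\|^2=y^*e_2$, so $|P|\,\|y\|\le1$. By
\eqref{basic},
\begin{equation}\label{first}
|s|\,\|y\|\le1/d\le1/k_{v,\alpha}.
\end{equation}
Next, we claim that $m|s|^2\le|P|+\sqrt{mk}\,|s|$. This is clear if
$|s|\le\sqrt{k/m}$. Otherwise, because $\re(ms+k/s)\ge0$,
\[
|P|/|s|=|ms+k/s+d|\ge|ms+k/s|\ge m|s|-\sqrt{mk}.
\]
Multiplying the claim by $\|y\|/m$ and using \eqref{first}, we obtain
\begin{equation}\label{second}
|s|^2\|y\|\le\frac1\mu+\frac1{k_{v,\alpha}}\sqrt{\frac{k_{p,x}}{\mu}} .
\end{equation}
Finally, $|w(s)|\le c|h_0|\,|s|\,\|y\|+c|h_1|\,|s|^2\|y\|$. Inserting
\eqref{coef}--\eqref{second} gives the stated value of $N$. \qed

\end{document}
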